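# On the Number of Affine Decision Rules Needed for Bounded Suboptimality in Networks and Bills of Materials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage distributionally robust problems in which capacities are bought at linear cost, without upper limits, and non-negative demands are then served at linear cost. By a result of Georghiou, Tsoukalas and Wiesemann, one affine decision rule is optimal if supply is acyclic and every item has a single source. We determine how many affine rules are needed for a data-independent approximation ratio when there are $\eta$ additional sources. For distribution networks the answer is $\Theta(\eta^{3/2})$. With at most $\eta^{3/2}/14$ rules the ratio is unbounded, whereas $37\eta^{3/2}$ rules achieve the ratio $9\sqrt\eta$ for every support, every ambiguity set and every monotone, positively homogeneous risk measure. With many goods, no polynomial number of rules improves the order $\sqrt\eta$. The answer is $\Theta(\eta^2)$ for acyclic networks with yields and exactly $2^\eta$ for acyclic bills of materials. The lower bounds hold for the expected cost under one discrete distribution, and the unbounded ratios require data of widely differing magnitudes.

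**Keywords:** Affine Decision Rules; K-Adaptability; Distributionally Robust Optimization; Lower Bounds.

## 1 Introduction

Affine decision rules replace the recourse decisions of a two-stage problem with affine functions of the uncertain parameters (Ben-Tal et al., 2004). Their K-adaptable extension prepares $K$ such functions and implements the best one once the parameters are known (Bertsimas and Caramanis, 2010; Subramanyam et al., 2020). Most guarantees for these policies concern the worst-case cost. Georghiou et al. (2025) give conditions under which they are optimal for each parameter realization separately, and hence for all supports, ambiguity sets and monotone risk measures.

In their applications, these conditions exclude substitution. A supply chain is solved optimally by one affine rule if each good is distributed along an arborescence, but this can fail once a node has two suppliers. Their Proposition 6 bounds the loss when an optimal network has $\eta$ arcs more than a family of arborescences. That bound regards all costs as constants, and it scales with a nodal throughput limit. It thus lacks the independence from the data that the optimality results enjoy.

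This paper asks how many affine rules restore this independence. We only require an approximation ratio that is bounded by *some* function of the number $\eta$ of additional sources. Throughout, costs are linear and non-negative, capacities have no upper limits, and the risk measure is monotone and positively homogeneous. Table 1 gives the answer.

| Recourse structure | Ratio is unbounded if | Ratio is bounded if | Ratio achieved |
|---|---|---|---|
| Distribution networks | $K\le\eta^{3/2}/14$ | $K\ge37\eta^{3/2}$ | $9\sqrt\eta$ |
| Acyclic networks with yields | $K\le\eta^2/8$ | $K\ge4\eta^2$ | $4\eta^2$ |
| Acyclic bills of materials | $K\le2^\eta-1$ | $K\ge2^\eta$ | $\eta+1$ |

**Table 1.** Worst-case ratio of $K$ affine decision rules with $\eta\ge1$ additional sources.

The paper makes three contributions.

(i) We give a general lower bound for K-adaptable affine rules. It counts the cost scales at which some item must turn to a more expensive source, and it places no restriction on the regions in which the rules are used.

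(ii) We show that the worst-case ratio in multi-good distribution networks drops from infinity to $\Theta(\sqrt\eta)$ at $K=\Theta(\eta^{3/2})$, and that it keeps this order for all polynomially larger $K$. The upper bound does not depend on the numbers of nodes and goods. The result carries over to the unrestricted supply chain problem of Georghiou et al. (2025) without its throughput limit.

(iii) We determine the threshold exactly for acyclic bills of materials, and up to a constant factor for acyclic networks with yields. If an activity may have several outputs, no finite threshold exists even for $\eta=1$.

Earlier work has mostly studied exactness or worst-case costs. Leclère (2026) characterizes the recourse problems for which one affine rule attains the optimal worst-case cost under all right-hand sides. Qi and Yang (2026) bound the number of affine pieces that suffice for exactness through dual extreme points, and Kurtz (2024) bounds the number of constant policies for integer recourse. For robust covering problems with non-negative data, Bertsimas and Goyal (2012) bound the ratio of one affine rule by the order of the square root of the number of constraints. El Housni and Goyal (2021) show that this ratio can be unbounded for general recourse matrices. Lower bounds for polynomially many pieces are known for piecewise constant policies (El Housni and Goyal, 2018) and for policies built from dominating sets (Ben-Tal et al., 2020). In directed networks with $k$ commodities, one static routing loses a factor $\Theta(\sqrt k)$ in capacity (Azar et al., 2003; Al-Najjar et al., 2022), and Ben-Ameur (2007) proposes the use of several routings. We know of no earlier result on the number of affine rules at which a distribution-free ratio becomes finite.

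Our examples let the data be powers of a large number and study the exponents, as in the tropical analysis of Allamigeon et al. (2018). The functions that arise are close to those behind the straight line complexity of Allamigeon et al. (2022). That complexity is polynomial for generalized flows (Dadush et al., 2024) and can be exponential for Markov decision processes (arXiv:2612.34243). Our bill of materials uses repeated folding, a familiar device in parametric linear programming (Murty, 1980). These works concern a single parameter. We need to treat affine functions of all demands at once, which can use one demand as a signal for serving another.

Section 2 introduces the model and the general lower bound. Section 3 treats supply chains and production planning, and Section 4 lists open questions. All proofs are in the appendix.

## 2 Suboptimality of K-Adaptable Affine Decision Rules

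We consider $n$ items, $n+\eta$ activities and $M$ resources, and we call $\eta$ the *surplus*. The problem of interest is

$$\mathrm{OPT}=\inf_{c\ge0}\; b^\top c+\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}\big[\mathcal Q(c;\tilde\xi)\big],\qquad \mathcal Q(c;\xi)=\min\{d^\top y:\ By\ge\xi,\ Dy\le c,\ y\ge0\}.\tag{1}$$

The capacity costs $b$, the activity costs $d$, the load matrix $D$ and the demands $\tilde\xi$ are non-negative. Column $a$ of $B$ lists the net outputs of activity $a$. The ambiguity set $\mathcal P$ is arbitrary. Each risk measure $\rho_{\mathbb P}$ is monotone and positively homogeneous, and we assume that all risks are well-defined. Infeasible problems have the value $+\infty$.

The K-adaptable problem selects $c$ together with affine maps $y_1,\dots,y_K$. It replaces $\mathcal Q(c;\xi)$ with the least cost among those of the vectors $y_1(\xi),\dots,y_K(\xi)$ that are feasible in (1). We denote its optimal value by $\mathrm{ADR}_K$. For a class of instances, $R(\eta,K)\in[1,\infty]$ is the infimum of all $R\ge1$ such that $\mathrm{ADR}_K\le R\cdot\mathrm{OPT}$ for every instance of surplus at most $\eta$.

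If $\eta=0$ and $B^{-1}\ge0$, then Theorem 1 of Georghiou et al. (2025) applies, and the rule $y(\xi)=B^{-1}\xi$ is optimal. Our upper bounds rest on an approximate form of their point-wise optimality. We say that a family of rules *$t$-covers* $c$ if, for every $\xi\ge0$ with $\mathcal Q(c;\xi)<\infty$, one of the rules is feasible under the capacities $tc$ and costs at most $t\,\mathcal Q(c;\xi)$. If every $c$ is $t$-covered by some $K$ rules, then monotonicity and homogeneity give $\mathrm{ADR}_K\le t\cdot\mathrm{OPT}$.

For the lower bounds, let $(B,D,d)$ and *reference capacities* $\bar c\in(0,\infty]^M$ depend on a parameter $\Omega\ge2$, with all dimensions fixed. The largest quantity of item $i$ that a budget $\lambda$ can deliver is

$$W_i(\lambda)=\sup\{v:\ By\ge v\mathbf e_i,\ Dy\le\bar c,\ d^\top y\le\lambda,\ y\ge0\}.$$

We call a continuous function $w_i:\mathbb R\to\mathbb R$ the *profile* of item $i$ if

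$$C^{-1}\Omega^{w_i(s)}\le W_i(\Omega^s)\le C\,\Omega^{w_i(s)}$$

for a constant $C$ that is independent of $\Omega$ and $s$. A point $\tau$ is a *switch* if some profile has slope 0 immediately to the left of $\tau$ and slope 1 immediately to its right. At a switch, the cheap sources of an item are exhausted and a more expensive source becomes useful.

**Theorem 1.** *Assume that there are $T\ge1$ distinct switches. Then for every $R$ there are a value of $\Omega$, capacity costs $b$ and a finitely supported distribution such that, under the expected cost, $\mathrm{ADR}_K>R\cdot\mathrm{OPT}$ for all $K\le T$.*

The proof assigns a box of demands to each of $T+1$ cost scales. The boxes grow more slowly than the costs, which prevents an affine function from serving two scales.

**Example 1.** *Suppose that one item has $\eta+1$ sources, where source $r$ has capacity $\Omega^{x_r}$ and unit cost $\Omega^{z_r}$, and both $x_r$ and $z_r$ are strictly increasing in $r$. The profile is*

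$$w(s)=\max_r\,\min\{x_r,\ s-z_r\},\qquad\text{with switches at }x_r+z_{r+1}.\tag{2}$$

*Indeed, near $x_r+z_{r+1}$ the profile equals $\max\{x_r,s-z_{r+1}\}$. Hence $\eta$ rules do not achieve a bounded ratio.*

Example 1 suggests that each additional source calls for one additional rule. The next section shows that many more are needed when items share sources.

## 3 Applications

### 3.1 Supply Chain Management

A *distribution network* consists of goods that move on a common set of nodes. Each good has a plant and a simple directed graph, all of whose nodes are reachable from the plant. No arc enters the plant. The items are the pairs of a good and a non-plant node of its graph, and the activities are the pairs of a good and one of its arcs. The constraints $By\ge\xi$ require the net inflows to meet the demands. The resources are the links, that is, the ordered pairs of nodes, and $Dy\le c$ bounds the total flow of all goods on each link. The surplus is the number of arcs in excess of one arborescence per good.

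**Theorem 2.** *For distribution networks and $\eta\ge1$, the following statements hold.*

(i) *If $K\le\eta^{3/2}/14$, then $R(\eta,K)=\infty$. This holds already for a single good.*

(ii) *If $K\ge37\eta^{3/2}$, then $R(\eta,K)\le9\sqrt\eta$. In fact, every capacity vector is $9\sqrt\eta$-covered by $K$ linear rules.*

(iii) *For every integer $\gamma\ge2$, all sufficiently large $\eta$ and all $K\le\eta^\gamma$, we have $R(\eta,K)\ge\sqrt\eta/(64(\gamma+3))$. The instances have up to $\eta$ goods.*

The exponent $3/2$ has a combinatorial origin. Label each path by its smallest capacity and its largest cost. After the unbranched parts of the network are contracted, only $\mathcal O(\eta)$ labels are Pareto optimal at any of the nodes. Switches arise from *pairs* of labels that are neighbours on the Pareto frontier of some node, and the largest possible number of such pairs is $\Theta(\eta^{3/2})$. Part (ii) must also account for the many similar capacities or costs that a label ignores. This turns out to require only $\mathcal O(\eta^{3/2})$ further rules.

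The unrestricted supply chain problem of Georghiou et al. (2025, Section 4.1) has $G$ goods and $N$ nodes. It also optimizes the plant locations, the warehouses and the arc sets, on a complete graph with strictly positive costs. These features do not change the result.

**Proposition 1.** *Consider that problem without the nodal throughput limit and with a sufficiently large big-M constant. Theorem 2's bounds on $R(\eta,K)$ hold for the class of instances that have an optimal solution with at most $G(N-1)+\eta$ distribution arcs in which each plant reaches every node.*

The lower bounds persist under a throughput limit equal to the largest total demand, since the optimal flows obey such a limit. The dependence on the costs in Proposition 6 of Georghiou et al. (2025) therefore cannot be removed, even if their single rule is replaced with $\lfloor\eta^{3/2}/14\rfloor$ rules.

**Remark 1** (Risk Aversion)**.** *Theorem 1 extends to the conditional value-at-risk at any level $\beta<1$. Let the demand be zero with probability $\beta$, and draw it from the original distribution otherwise. The risk of any policy is then at least its original expected cost, with equality for the optimal recourse. The worst-case cost behaves differently. In a distribution network, rule (7) in the appendix, applied to the largest optimal recourse cost, achieves the ratio $1+\sqrt\eta$ on its own.*

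**Remark 2** (Range of the Data)**.** *The examples behind part (i) involve very different cost scales, and this is unavoidable. If the optimal recourse costs lie in $[\lambda,\Gamma\lambda]$ for some $\lambda>0$, then the rules (7) for the budgets $\Gamma^{j/K}\lambda$, $j=1,\dots,K$, achieve the ratio $1+\sqrt\eta\,\Gamma^{1/K}$.*

### 3.2 Production Planning with Substitution

In an *acyclic bill of materials*, each activity produces one unit of one item and consumes non-negative amounts of earlier items, with respect to a fixed order. Every item has at least one activity, and $D\ge0$ is arbitrary. These are Leontief substitution systems (Veinott, 1968). The activities correspond to the configurations in Section 4.2 of Georghiou et al. (2025), except that they may now be mixed freely in the second stage and compete for resources.

**Theorem 3.** *For acyclic bills of materials and $\eta\ge1$, we have $R(\eta,K)=\infty$ if $K<2^\eta$, and $R(\eta,K)\le\eta+1$ if $K\ge2^\eta$. The lower bound needs only $2\eta+1$ items, one resource and at most two inputs per activity.*

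The upper bound prepares one rule for every choice of configurations. The theorem shows that this enumeration cannot be shortened by a single rule, however large a ratio one accepts.

The exponential growth is caused by assembly. An *acyclic network with yields* is an acyclic bill of materials in which each activity consumes at most one item, in an arbitrary amount.

**Theorem 4.** *For acyclic networks with yields and $\eta\ge1$, we have $R(\eta,K)=\infty$ if $K\le\eta^2/8$, and $R(\eta,K)\le4\eta^2$ if $K\ge4\eta^2$.*

Finally, the restriction to one output per activity cannot be dropped.

**Example 2.** *Let each item $i=1,\dots,n$ have a free source of capacity $\Omega^i$, and add one uncapacitated activity of unit cost that produces one unit of every item. Then $\eta=1$ and $W_i(\lambda)=\Omega^i+\lambda$. The profiles $\max\{i,s\}$ have $n$ distinct switches, so $n$ rules do not achieve a bounded ratio. As $n$ is arbitrary, no number of rules that depends only on $\eta$ suffices.*

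## 4 Conclusion

The point-wise optimality of one affine rule has an approximate counterpart in the presence of substitution. The number of rules that it requires grows like $\eta^{3/2}$ for transportation, like $\eta^2$ when yields are added, and like $2^\eta$ when assembly is added.

Some questions remain. We have not shown that the ratios $\eta+1$ and $4\eta^2$ in Theorems 3 and 4 are tight, nor that Theorem 2(iii) holds for a single good. Our rules are also constructed from given capacities. We do not address the complexity of finding good capacities.

## References

Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. Approximability of robust network design: The directed case. *Proceedings of STACS*, 2022.

X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

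X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *Proceedings of FOCS*, 2022.

Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. *Proceedings of STOC*, 2003.

W. Ben-Ameur. Between fully dynamic routing and robust stable routing. *Proceedings of DRCN*, 2007.

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming*, 182:57–102, 2020.

D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134(2):491–531, 2012.

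D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proceedings of STOC*, 2024.

O. El Housni and V. Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming*, 169(2):649–665, 2018.

O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46(2):674–711, 2021.

A. Georghiou, A. Tsoukalas, and W. Wiesemann. On the optimality of affine decision rules in distributionally robust optimization. Manuscript, June 6, 2025.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630, 2024.

V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

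*Markov decision processes have exponential straight line complexity.* arXiv:2612.34243, 2026.

K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

J. Qi and C. Yang. Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821, 2026.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

A. Subramanyam, C. E. Gounaris, and W. Wiesemann. K-adaptability in two-stage mixed-integer robust optimization. *Mathematical Programming Computation*, 12(2):193–224, 2020.

A. F. Veinott. Extreme points of Leontief substitution systems. *Linear Algebra and its Applications*, 1(2):181–194, 1968.

## Appendix: Proofs

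**Proof of Theorem 1.** It suffices to treat $K=T$. Let $\tau_1<\dots<\tau_T$ be the switches, where $\tau_l$ belongs to item $i_l$. Fix $h>0$ such that consecutive switches are at least $2h$ apart and each $w_{i_l}$ is constant on $[\tau_l-Th,\tau_l]$ and has slope 1 on $[\tau_l,\tau_l+h]$. Set

$$H=\Omega^h,\qquad\lambda_l=H\Omega^{\tau_l},\qquad v_l=H\Omega^{w_{i_l}(\tau_l)},\qquad\lambda_0=\lambda_1/H^2.$$

Then $\lambda_{l+1}\ge H^2\lambda_l$ for $0\le l<T$. For a common constant $C$ and all $l\ge1$, we have

$$W_{i_l}(\lambda_l)\ge\frac{v_l}{C},\qquad W_{i_l}\Big(\frac{\lambda_l}{H^{T+1}}\Big)\ge\frac{v_l}{CH},\qquad W_{i_l}\Big(\frac{\lambda_l}{H}\Big)\le\frac{Cv_l}{H}.\tag{3}$$

For $j=0,\dots,T$, define

$$\psi^j=\sum_{l=\max\{j,1\}}^T H^{l-j}\frac{\lambda_j}{\lambda_l}\,v_l\,\mathbf e_{i_l},\qquad\text{so that}\qquad\psi^l\le\frac{\lambda_l}{H\lambda_j}\,\psi^j\quad\text{for }j<l.\tag{4}$$

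Each summand of $\psi^j$ can be served with capacities $C\bar c$ at cost $C\lambda_j$. For $l=j$, this is the first inequality in (3). For $l>j$, the summand equals $\theta v_l\mathbf e_{i_l}/H$ with $\theta=H^{l-j+1}\lambda_j/\lambda_l\le1$. By the second inequality in (3), it can be served with capacities $C\bar c$ at cost $C\theta\lambda_l/H^{T+1}\le C\lambda_j$. Hence every $\xi\le\psi^j$ can be served with capacities $CT\bar c$ at cost $CT\lambda_j$.

Let $L=T+1$. Draw a level $j\in\{0,\dots,T\}$ with probability $Z/\lambda_j$, where $Z$ is the normalizing constant. Draw $g$ uniformly from $\{1,\dots,L\}^n$, and set $\xi_i=g_i\psi^j_i/L$. Let $b_e=Z/\bar c_e$, so that resources with infinite reference capacity are free. The previous paragraph gives

$$\mathrm{OPT}\le CT(M+T+1)\,Z.$$

Consider a solution with $T$ rules whose value is at most $AZ$. Its capacities are at most $A\bar c$. To each pair $(j,g)$ we can assign a rule that is feasible for the corresponding demand and costs at most $AL^n\lambda_j$ there. On each level, some rule is assigned to at least $L^n/T>L^{n-1}$ vectors $g$. As there are $T+1$ levels, one rule has this property on two levels $j<l$. Let $\varphi$ be the affine cost function of this rule.

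For each $i$, two of the vectors $g$ assigned to the rule on level $j$ differ only in coordinate $i$. At both corresponding demands, $\varphi$ lies in $[0,AL^n\lambda_j]$. Therefore

$$|\partial_i\varphi|\,\psi^j_i\le AL^{n+1}\lambda_j\qquad\forall i.$$

Take demands $\xi$ and $\xi'$ assigned to the rule on the levels $j$ and $l$, respectively. Since $\lambda_l/(H\lambda_j)\ge1$, (4) gives $|\xi'_i-\xi_i|\le\psi^j_i\lambda_l/(H\lambda_j)$. It follows that

$$\varphi(\xi')\le A'\lambda_l/H,\qquad\text{where }A'=(n+1)L^{n+1}A.$$

At $\xi'$, the rule delivers at least $v_l/L$ units of item $i_l$. Dividing its decision by $A'$ shows that $W_{i_l}(\lambda_l/H)\ge v_l/(LA')$. The third inequality in (3) now yields $A'\ge H/(CL)$. Thus $\mathrm{ADR}_T/Z$ tends to infinity with $\Omega$, while $\mathrm{OPT}/Z$ remains bounded. □

The upper bounds in Theorems 2 and 4 use the following reduction, which applies when each activity has at most one input.

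A *junction* is an item with at least two activities. There are $k\le\eta$ junctions, and together they have $m\le2\eta$ activities. Starting from any item $j$, follow the unique activities backwards until a junction or an activity without input is reached. This terminates by reachability in distribution networks and by acyclicity in networks with yields. The result is an activity vector $s^j\ge0$, the *stem* of $j$, which delivers one unit of $j$ and consumes at most one junction. The stem of a junction is zero.

A *chain* is an activity of a junction together with the stem of its input, scaled to supply that input. There are $m$ chains. A *path* to junction $i$ is a sequence of chains that starts without input, visits no junction twice and is scaled to deliver one unit of $i$. We identify paths with their activity vectors and write $\mathcal P_i$ for the set of paths to $i$. A path has at most $k$ chains. In a distribution network it uses each link at most once, because a stem arc determines where its chain starts.

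Fix $c$ and a demand $\xi$ with $\mathcal Q(c;\xi)<\infty$. An optimal recourse decision $y^\star$ satisfies

$$y^\star\ge\sum_j\xi_js^j+\sum_i\sum_{p\in\mathcal P_i}y_p\,p,\qquad y_p\ge0,\qquad\sum_{p\in\mathcal P_i}y_p=\zeta_i.\tag{5}$$

Here $\zeta_i$ is the demand for junction $i$ plus its consumption by $\sum_j\xi_js^j$, which is a linear function of $\xi$. For distribution networks, (5) is the usual flow decomposition. For acyclic networks with yields, it follows from the first paragraph in the proof of Theorem 3.

We discard all chains that load a resource of zero capacity, since they carry no flow. A junction left without paths has $\zeta_i=0$ and is ignored. Any choice of $\pi_i\in\operatorname{conv}\mathcal P_i$ defines the linear rule

$$y(\xi)=\sum_j\xi_js^j+\sum_i\zeta_i\pi_i,\tag{6}$$

which satisfies $By(\xi)=\xi$ and $y(\xi)\ge0$. By (5), its first sum needs capacities of at most $c$ and costs at most $\mathcal Q(c;\xi)$. It remains to control the second sum, which we call the *junction flow*. We may assume that $k\ge1$.

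We need two lemmas. Up to its constant, the first is a version of the $\mathcal O(\sqrt k)$ bounds of Bertsimas and Goyal (2012) and Al-Najjar et al. (2022). We include a proof, based on the design argument of Kiefer and Wolfowitz (1960), because we require arbitrary load vectors.

**Lemma 1.** *Let $X_1,\dots,X_k\subseteq\mathbb R^M_+\setminus\{0\}$ be non-empty polytopes, and let $\mathcal Z$ be the set of all $\zeta\ge0$ for which there are $x_i(\zeta)\in X_i$ with $\sum_i\zeta_ix_i(\zeta)\le\mathbf 1$. Then there are $\bar x_i\in X_i$ such that $\sum_i\zeta_i\bar x_i\le\sqrt k\,\mathbf 1$ for all $\zeta\in\mathcal Z$.*

**Proof of Lemma 1.** The set $\mathcal Z$ is compact and contains a positive vector. Choose a finitely supported random vector $\tilde\zeta\in\mathcal Z$ that maximizes $\sum_i\log q_i$, where $q_i=\mathbb E[\tilde\zeta_i^2]$. First-order optimality gives $\sum_i\zeta_i^2/q_i\le k$ for all $\zeta\in\mathcal Z$. Set $\bar x_i=\mathbb E[\tilde\zeta_i^2x_i(\tilde\zeta)]/q_i\in X_i$. For each coordinate $e$, the Cauchy–Schwarz inequality yields

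$$\sum_iq_i\bar x_{ie}^2\le\mathbb E\Big[\sum_i\big(\tilde\zeta_ix_{ie}(\tilde\zeta)\big)^2\Big]\le1.$$

A second application gives $\sum_i\zeta_i\bar x_{ie}\le\sqrt k$. □

For the second lemma, give each chain $a$ of a distribution network two numbers $u_a>0$ and $d_a\ge0$. The *label* of a path $p$ is $(u(p),\delta(p))=(\min_{a\in p}u_a,\ \max_{a\in p}d_a)$. The *frontier* of junction $i$ is the set of Pareto optimal labels in $\mathcal P_i$, where large $u$ and small $\delta$ are preferred. Both coordinates increase strictly along a frontier.

**Lemma 2.** *The frontiers contain at most $2m$ distinct labels in total. At most $4m\sqrt k$ distinct pairs of labels are consecutive on some frontier.*

**Proof of Lemma 2.** Let $(u,\delta)$ lie on some frontier. Among the paths that have this label and end at a junction whose frontier contains it, take one with the fewest chains. Let $a$ be its last chain and $i$ its end.

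Suppose that $u<u_a$ and $\delta>d_a$. Removing $a$ then leaves a non-empty path with the same label. By minimality, another path to the same junction dominates it. Appending $a$ to that path and removing cycles gives a path to $i$ that dominates $(u,\delta)$, a contradiction. Hence $u=u_a$ or $\delta=d_a$. The frontier of $i$ contains at most one label of each kind, so each chain accounts for at most two labels.

Now list all these labels in order of $u$, breaking ties arbitrarily. Each frontier is a subsequence of the list. At most $2m\sqrt k$ pairs lie within distance $\sqrt k$ in the list. Each of the $k$ frontiers has at most $2m/\sqrt k$ consecutive pairs at a larger distance. □

**Proof of Theorem 2.** *Part (i).* The claim is vacuous for $\eta<3$. Otherwise, let $q\ge2$ be the largest integer with $3q(q-1)/2\le\eta$.

The network has one plant, suppliers $r=1,\dots,q^2$, one hub for each residue modulo $q$, and one customer for each pair of hubs. The link from the plant to supplier $r$ has reference capacity $\Omega^r$ and unit flow cost $\Omega^{q^2r}$. Supplier $r$ is linked to hub $r\bmod q$, and each customer is supplied by its two hubs. These further links have infinite reference capacity and no flow cost. The surplus is $q(q-1)+q(q-1)/2\le\eta$.

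Each customer has a profile of the form (2), with $x_r=r$ and $z_r=q^2r$, where $r$ ranges over two residue classes. Take any $r\le q^2-q$ and $r'$ with $r<r'<r+q$. These indices are consecutive for the customer of the hubs $r\bmod q$ and $r'\bmod q$. They yield the switch $r+q^2r'$, and distinct pairs yield distinct switches. There are thus at least $T=q(q-1)^2$ switches. Since $\eta<3q(q+1)/2$,

$$\frac{T}{\eta^{3/2}}\ge\Big(\frac23\Big)^{3/2}\frac{(q-1)^2}{q^{1/2}(q+1)^{3/2}}\ge\frac2{27}>\frac1{14},$$

where we use that the middle expression increases in $q$. Theorem 1 completes the argument.

*Part (ii).* Fix $c$. For each chain $a$, let $u_a$ be its smallest link capacity, rounded up to a power of two. Let $d_a$ be its unit cost, rounded down to a power of two, where zero costs remain zero. Write $d(p)=\sum_{a\in p}d_a$. Every link of chain $a$ has capacity at least $u_a/2$, and the true cost of a path lies between $d(p)$ and $2d(p)$. Define

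$$U(v)=\sum_{a:\,u_a\le v}u_a,\qquad S(\theta)=\sum_{a:\,d_a\le\theta}d_a,\qquad\kappa(\lambda)=\frac1\lambda\sum_{a,a':\,u_ad_{a'}\le\lambda}u_ad_{a'}.$$

Among the powers of two, call a capacity $v$ *heavy* if $U(v)>\sqrt\eta\,v$, a cost $\theta$ *heavy* if $S(\theta)>\sqrt\eta\,\theta$, and a budget $\lambda$ *crowded* if $\kappa(\lambda)>\sqrt\eta$. Summing geometric series over all powers of two gives

$$\sum_vU(v)/v\le2m,\qquad\sum_\theta S(\theta)/\theta\le2m,\qquad\sum_\lambda\kappa(\lambda)\le2m^2.$$

There are therefore at most $4\sqrt\eta$ heavy capacities, $4\sqrt\eta$ heavy costs and $8\eta^{3/2}$ crowded budgets.

For every power of two $\lambda$ we construct a rule (6) with the following property: whenever $\mathcal Q(c;\xi)\le\lambda$, its junction flow needs capacities of at most $7\sqrt\eta\,c$ and costs at most $4\sqrt\eta\,\lambda$. We then count the distinct rules.

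*Step 1: Crowded budgets.* For any $\lambda>0$, apply Lemma 1 to the link loads divided by $c$, with the true cost divided by $\lambda$ as one more coordinate. By (5), this gives a rule with

$$D\sum_i\zeta_i\pi_i\le\sqrt k\,c\quad\text{and}\quad d^\top\sum_i\zeta_i\pi_i\le\sqrt k\,\lambda\qquad\text{whenever }\mathcal Q(c;\xi)\le\lambda.\tag{7}$$

We use this rule if $\lambda$ is crowded. In Steps 2 to 4, we assume that $\kappa(\lambda)\le\sqrt\eta$.

*Step 2: The rule for the other budgets.* Let $(u^1,\delta^1),(u^2,\delta^2),\dots$ be the frontier of junction $i$ in increasing order. Select the index $l$ with

$$u^{l-1}\delta^l\le\lambda<u^l\delta^{l+1},\tag{8}$$

where the undefined conditions at the two ends are omitted. Denote the selected label by $(u_i,\delta_i)$, and let $p_i\in\mathcal P_i$ be a fixed path with this label. By (8), $p_i$ maximizes $\min\{u(p),\lambda/\delta(p)\}$ over $\mathcal P_i$, where $\lambda/0=\infty$. Let $\omega_i$ be the maximum.

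Call $i$ *capacity-limited* if $u_i\delta_i\le\lambda$, so that $\omega_i=u_i$. Otherwise call it *cost-limited*, so that $\omega_i=\lambda/\delta_i<u_i$. The rule distinguishes three types of junctions.

- **Type A:** $i$ is capacity-limited and $u_i$ is heavy. These junctions are routed jointly by Lemma 1, applied to the link loads divided by $c$, where junction $i$ may use the paths with $\delta(p)\le\lambda/u_i$.
- **Type B:** $i$ is cost-limited and $\delta_i$ is heavy. The junction uses a path that minimizes $d(p)$ subject to $u(p)>\omega_i$, with ties broken in a fixed order.
- **Type C:** every other junction uses $p_i$.

The path $p_i$ is admissible for both type A and type B. Since $d(p)\le S(\delta(p))$ and $\delta_i\le\lambda/\omega_i$, every path that the rule uses for junction $i$ has a rounded cost of at most $S(\lambda/\omega_i)$.

Each $u_i$ is the capacity of a chain, and each $\delta_i$ is the cost of a chain. Keeping only the terms of $\kappa(\lambda)$ that involve this chain, we obtain

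$$\begin{aligned}S(\lambda/\omega_i)&\le\sqrt\eta\,\lambda/\omega_i&&\text{if $i$ is capacity-limited,}\\ U(\omega_i)&\le\sqrt\eta\,\omega_i&&\text{if $i$ is cost-limited.}\end{aligned}\tag{9}$$

By the definition of heaviness, junctions of type C satisfy both inequalities. The first inequality thus holds for the types A and C, and the second for the types B and C.

*Step 3: Costs.* Let $\mathcal Q(c;\xi)\le\lambda$, and consider the path flows in (5). They satisfy $\sum_py_pd(p)\le\lambda$ and $\sum_{p\ni a}y_p\le u_a$. Call $p\in\mathcal P_i$ *narrow* if $u(p)\le\omega_i$, and *wide* otherwise. By the maximality of $\omega_i$, a wide path has $d(p)\ge\delta(p)\ge\lambda/\omega_i$.

Charge each narrow path to one of its chains $a$ with $u_a\le\omega_i$. The rule serves the flow of all narrow paths at a rounded cost of at most

$$\sum_au_aS(\lambda/u_a)=\kappa(\lambda)\lambda\le\sqrt\eta\,\lambda.$$

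It serves each unit of flow on a wide path $p$ at a rounded cost of at most $\sqrt\eta\,d(p)$. This follows from (9) for the types A and C, and from the choice of the path for type B. The wide paths therefore contribute at most $\sqrt\eta\,\lambda$ as well. The true cost of the junction flow is at most $4\sqrt\eta\,\lambda$.

*Step 4: Capacities.* For any $v>0$, the junctions with $\omega_i\le v$ receive at most $U(v)$ units along narrow paths. They receive at most $v$ units along wide paths, since each such unit costs at least $\lambda/v$. Thus

$$\sum_{i:\,\omega_i\le v}\zeta_i\le U(v)+v.$$

Fix a link $e$. Among the junctions of types B and C whose chosen path uses $e$, let $i$ have the largest $\omega_i$. Then $\omega_i\le2c_e$. By (9), these junctions place on $e$ a load of at most $(\sqrt\eta+1)\omega_i\le4\sqrt\eta\,c_e$.

For a junction $i$ of type A, let $\zeta_i'$ be its flow in (5) on inadmissible paths. Each such unit costs more than $\lambda/u_i$, so $\sum_i\zeta_i'/u_i\le1$. Move this flow to the paths $p_i$. Since $u_i\le2c_e$ whenever $p_i$ uses $e$, the load on $e$ grows by at most $2c_e$. The junctions of type A can therefore be served along admissible paths within the capacities $3c$. By Lemma 1, the rule serves them within $3\sqrt k\,c$. The total is at most $7\sqrt\eta\,c$.

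*Step 5: Counting.* The rule of Step 2 depends on $\lambda$ only through tests of the form $x\le\lambda$, where $x$ is one of the following numbers:

- a product $u^l\delta^{l+1}$ from (8), of which there are at most $4m\sqrt k\le8\eta^{3/2}$ by Lemma 2;
- a product $u^l\delta^l$, of which there are at most $2m\le4\eta^{3/2}$ by Lemma 2;
- a product $u_ad_{a'}$ in which $u_a$ or $d_{a'}$ is heavy, of which there are at most $8\sqrt\eta\,m\le16\eta^{3/2}$.

Together with the crowded budgets, this gives at most $36\eta^{3/2}+1\le37\eta^{3/2}$ rules.

If $0<\mathcal Q(c;\xi)<\infty$, use the rule for the power of two $\lambda$ with $\mathcal Q(c;\xi)\le\lambda<2\mathcal Q(c;\xi)$. After adding the stems, its capacities and its cost are within the factor $8\sqrt\eta+1\le9\sqrt\eta$. If $\mathcal Q(c;\xi)=0$, use a rule that occurs for arbitrarily small $\lambda$. Its cost at $\xi$ is zero.

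*Part (iii).* Choose a prime $q\in[\sqrt\eta/2,\sqrt\eta]$ and set $\Delta=2\gamma+7$. We use the $q^\Delta$ polynomials over $\mathbb F_q$ of degree less than $\Delta$. As in the designs of Nisan and Wigderson (1994), any two of them agree in at most $\Delta-1$ points. For each polynomial $f$ and each $x\in\mathbb F_q$, draw an independent uniform bit $\sigma_f(x)$.

There is one good for each $(x,z)\in\mathbb F_q^2$, and all goods share one plant and one customer. Each polynomial $f$ has a link $e_f$ with its own end nodes and with unit capacity cost. All other capacities and all flows are free. The graph of good $(x,z)$ consists of two internally disjoint routes $r\in\{0,1\}$ from the plant to the customer. Route $r$ passes through all links $e_f$ with $f(x)=z$ and $\sigma_f(x)\ne r$. The surplus is $q^2\le\eta$.

In scenario $\xi^f$, the customer demands one unit of each good $(x,f(x))$, and all other demands are zero. The scenarios are equally likely. Sending good $(x,f(x))$ along route $\sigma_f(x)$ places no load on $e_f$ and at most $\Delta-1$ units on any other link $e_{f'}$. Hence $\mathrm{OPT}\le(\Delta-1)q^\Delta$.

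For a given good and scenario, say that an affine rule *predicts* the route with the larger flow on its last arc, with ties broken towards route 0. Say that the rule *fits* $f$ if, under $\xi^f$, it predicts $\sigma_f(x)$ for good $(x,f(x))$ for at least $3q/4$ values of $x$. If the rule is feasible at $\xi^f$, each wrong prediction places at least $1/2$ on $e_f$. A rule that is feasible at $\xi^f$ must therefore fit $f$ whenever the capacity of $e_f$ is below $q/8$.

Let $s=\eta^3$ and fix $s$ scenarios. The predictions for one good are determined by a halfspace in $\mathbb R^{q^2}$. Halfspaces have VC dimension $q^2+1$, so they induce at most $(s+1)^{q^2+1}$ patterns on $s$ points (Sauer, 1972). Across all goods there are at most $(s+1)^{\eta(\eta+1)}\le2^s$ patterns for large $\eta$, and these do not depend on $\sigma$. By Hoeffding's inequality, a fixed pattern fits all $s$ scenarios with probability at most $e^{-qs/8}$. The probability that some rule fits some $s$ scenarios is thus at most $(2q^\Delta e^{-q/8})^s$, which is below 1 for large $\eta$. Fix $\sigma$ such that no rule fits $s$ scenarios.

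If a solution with $K$ rules costs less than $q^{\Delta+1}/16$, then more than half of the links $e_f$ have a capacity below $q/8$. This requires $Ks\ge q^\Delta/2$, which is false for $K\le\eta^\gamma$ and large $\eta$. Hence $\mathrm{ADR}_K\ge q^{\Delta+1}/16$, and

$$R(\eta,K)\ge\frac{q}{16(\Delta-1)}\ge\frac{\sqrt\eta}{64(\gamma+3)}.\qquad\square$$

**Proof of Proposition 1.** For the upper bound, fix the plants, warehouses and arc sets of the assumed optimal solution, and delete loops and arcs that enter a plant. This leaves a distribution network with surplus at most $\eta$ and the same optimal value, to which Theorem 2(ii) applies.

For the lower bounds, take an instance from the proof of part (i) or (iii) with $\mathrm{ADR}_K>R\cdot\mathrm{OPT}$. It minimizes an expectation over finitely many scenarios. We modify it in four steps.

First, attach every node that is missing from the graph of a good by a direct arc from its plant. This changes neither the surplus nor the two optimal values.

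Second, add $\varepsilon>0$ to all capacity costs, flow costs and demands. The value $\mathrm{ADR}_K$ does not decrease, since a translation turns any rule for the new instance into a rule for the old one. The value OPT grows by $\mathcal O(\varepsilon)$. The strict inequality thus persists for small $\varepsilon$.

Third, admit all remaining pairs of a good and a link at a flow cost $\Lambda$. The value OPT is that of a linear program. The value $\mathrm{ADR}_K$ is the minimum over finitely many linear programs, one for each assignment of scenarios to rules. Each of these programs is feasible without the new pairs, for instance with constant rules. Linear penalties are exact in linear programming, so for large $\Lambda$ each program has an optimal solution with no flow on the new pairs. Both values are then unchanged.

Fourth, allow a warehouse at every node, and give each good a large constant demand at its plant. This demand is free if the plant stays in place, and it costs at least $\varepsilon$ per unit otherwise. Neither problem then benefits from relocating a plant.

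The resulting instance has the required form. It has an optimal solution with at most $G(N-1)+\eta$ arcs in which each plant reaches every node, and it satisfies $\mathrm{ADR}_K>R\cdot\mathrm{OPT}$. □

**Proof of Theorem 3.** A *selection* $I$ picks one activity for each item. The matrix $B_I$ is triangular with unit diagonal and non-positive off-diagonal entries, so $B_I^{-1}\ge0$. Let $y^I(\xi)$ be $B_I^{-1}\xi$, padded with zeros. Take an optimal recourse decision $y^\star$ and set $\xi'=By^\star\ge\xi$. For each item independently, pick an activity with probability proportional to its level in $y^\star$, or arbitrarily if all these levels vanish. The required quantity of an item in $y^I(\xi')$ depends only on the choices for later items. Backward induction therefore gives $\mathbb E[y^I(\xi')]=y^\star$. Thus $y^\star$ is a convex combination of the vectors $y^I(\xi')\ge y^I(\xi)$; see also Veinott (1968).

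The vectors $y^I(\xi')$ lie in the affine space $\{y:By=\xi'\}$, whose dimension is at most $\eta$. By Carathéodory's theorem, $\eta+1$ of them suffice, and one of these has weight at least $1/(\eta+1)$. For this selection, $y^I(\xi)\le(\eta+1)y^\star$. An item with $r$ activities contributes a factor $r\le2^{r-1}$ to the number of selections, so there are at most $2^\eta$ of them. The rules $y^I$ thus $(\eta+1)$-cover every $c$, which proves the upper bound.

For the lower bound, start with two items that need no inputs. Item $F_0$ is free but uses one unit of a resource with reference capacity 1. Item $G_0$ has unit cost and uses no resource. All further activities are free and use no resource.

- For $j=1,\dots,\eta$, one unit of $G_j$ is made *either* from one unit of $F_{j-1}$ *or* from one unit of $G_{j-1}$.
- For $j=1,\dots,\eta-1$, one unit of $F_j$ is made from $\Omega^{-a_j}$ units of *both* $F_{j-1}$ and $G_{j-1}$, where $a_j=2^{\eta-1-j}$.

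There are $2\eta+1$ items, and the surplus is $\eta$.

Fix a budget, and let $W$ and $W'$ be the deliverable quantities of $F_{j-1}$ and $G_{j-1}$. No plan can supply more than $W$ and $W'$ units of these items to layer $j$. Either quantity can be supplied alone, and half of both can be supplied together. The deliverable quantity of $G_j$ therefore lies between $\max\{W,W'\}$ and $W+W'$. That of $F_j$ lies between $\frac12\Omega^{a_j}\min\{W,W'\}$ and $\Omega^{a_j}\min\{W,W'\}$. The profiles of $F_j$ and $G_j$ are thus

$$f_0=0,\qquad g_0(s)=s,\qquad f_j=\min\{f_{j-1},g_{j-1}\}+a_j,\qquad g_j=\max\{f_{j-1},g_{j-1}\}.$$

The differences $\Delta_j=g_j-f_j$ satisfy $\Delta_0(s)=s$ and $\Delta_j=|\Delta_{j-1}|-a_j$. Each $a_l$ exceeds the sum of all later ones. For $0\le j\le\eta-1$, the zeros of $\Delta_j$ are therefore the $2^j$ distinct numbers $\pm a_1\pm\dots\pm a_j$, and at each of them $\Delta_l\ne0$ for all $l<j$.

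Near such a zero, all earlier minima and maxima are attained uniquely. Hence $f_j$ and $g_j$ are affine there, one with slope 0 and the other with slope 1. The zero is thus a switch of $g_{j+1}$. The zeros for different $j$ are distinct, so there are $\sum_{j<\eta}2^j=2^\eta-1$ switches, and Theorem 1 applies. □

**Proof of Theorem 4.** For the lower bound, let $q=\lfloor\eta/4\rfloor+1$. There are two hubs and sources $r=2,\dots,2q+1$, where source $r$ has reference capacity and unit cost $\Omega^r$. The even sources supply the first hub, and the odd sources the second. Add $\eta-2(q-1)\ge\eta/2$ customers with distinct parameters $\varepsilon\in(0,1)$. A customer obtains one unit either from one unit of the first hub or from $\Omega^\varepsilon$ units of the second, without further costs or resources. The surplus is $\eta$.

The profile of a customer has the form (2), with the pairs $(x,z)=(2j,2j)$ and $(2j+1-\varepsilon,\,2j+1+\varepsilon)$ for $j=1,\dots,q$. It has switches at $4j+1+\varepsilon$. These are distinct across $j$ and across customers, which gives at least $q\eta/2>\eta^2/8$ switches. Theorem 1 applies.

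For the upper bound, fix $c$. Let $\alpha_a$ be the largest fraction of any capacity used by one unit of chain $a$, and let $d_a$ be its cost. If a path $p$ uses chain $a$ at level $p_a$, label the path by

$$(\alpha(p),\delta(p))=\big(\max_ap_a\alpha_a,\ \max_ap_ad_a\big).$$

The path needs capacities of at most $k\alpha(p)c$, and its cost lies between $\delta(p)$ and $k\delta(p)$.

For $\lambda>0$, let junction $i$ use a path that attains $\mu_i=\min_{p\in\mathcal P_i}\max\{\alpha(p),\delta(p)/\lambda\}$. If $\mathcal Q(c;\xi)\le\lambda$, the flows in (5) satisfy $\alpha_a\sum_py_pp_a\le1$ for each chain, and therefore

$$\sum_i\zeta_i\mu_i\le\sum_py_p\big(\alpha(p)+\delta(p)/\lambda\big)\le m+1.$$

The junction flow then needs capacities of at most $k(m+1)c$ and costs at most $k(m+1)\lambda$.

It remains to count the rules. Consider a Pareto minimal label at a junction, attained by a path with last chain $a$. If $a$ has no input, the label is $(\alpha_a,d_a)$. Otherwise it is the component-wise maximum of $(\alpha_a,d_a)$ and a positive multiple of a label at the preceding junction, which we may take to be Pareto minimal. The label thus either shares a coordinate with $(\alpha_a,d_a)$ or is a multiple of an earlier Pareto minimal label. There are at most $2m$ labels of the first kind. By induction along the acyclic order, every Pareto minimal label is a multiple of one of them. Two multiples of the same label are comparable, so each junction has at most $2m$ Pareto minimal labels.

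Select among them by (8) with $u=1/\alpha$. As $\lambda$ increases, each junction changes its path at most $2m-1$ times. This gives at most $1+k(2m-1)\le4\eta^2$ rules. We use the rule for $\lambda=\mathcal Q(c;\xi)$ if this cost is positive, and the rule for all sufficiently small $\lambda$ otherwise. After adding the stems, the capacities and the cost are within the factor $1+k(m+1)\le4\eta^2$. □
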